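# Adaptive varying-coefficient linear models: sharp conditions for existence and identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive varying-coefficient linear model approximates a regression function on $\mathbb R^d$ by a linear function whose coefficients depend on $k<d$ unknown linear indices. For $k=1$, Fan, Yao and Cai (2000) stated that a best least squares approximation exists when the distribution function is continuous and second moments are finite, and that a twice differentiable model determines its index unless it is a special quadratic. We show that the first statement is false in that generality. We then give sharp conditions for existence and identifiability, for every $k$, with merely measurable coefficients and no moment assumption on the regressors $X$.

The conditions involve a Fourier dimension $s(X)$, which is infinite when $X$ has a density. A best approximation to every square integrable response exists if $s(X)>\min(2k,d-1)$. If $s(X)>\min(2k,d)$, the functions representable with two given, different index spaces form a finite-dimensional family, conditionally on the shared indices and a discrete label. If also $s(X)>\min(4k,d-1)$, that family consists of explicit quadratics. For every $d$ and $k$, each conclusion fails for some design at its threshold. When $X$ is a nondegenerate analytic function of more than $k$ underlying covariates, existence holds for all covariate densities and responses if and only if the coefficient functions are always identifiable, and we characterise this property geometrically.

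**Keywords:** best approximation; Fourier dimension; identifiability; multiple indices; singular design; varying-coefficient linear models.

## 1 Introduction

Regression on many variables is feasible only when some low-dimensional structure is imposed. Since that structure is seldom exactly right, the target of estimation is usually defined as the member of the model closest to the regression function. Two questions therefore precede any asymptotic theory: whether a closest member exists, and whether it determines the parameters used to describe it.

Let $Y$ be a response and $X=(X_1,\dots,X_d)^T$ a vector of regressors. We study these questions for the model

$$g(X)=\sum_{j=0}^d g_j(A^TX)X_j,\qquad X_0=1. \tag{1.1}$$

Here $A$ is an unknown $d\times k$ matrix of rank $k$, $1\le k<d$, and the $g_j$ are unknown Borel functions. For a single index $A=\beta$, Theorem 1 of Fan, Yao and Cai (2000), referred to below as FYC, makes two assertions.

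* If $(X,Y)$ has a continuous distribution function and finite second moments, then $E\{Y-g(X)\}^2$ attains its infimum over (1.1).
* A twice differentiable $g$ determines the direction of $\beta$ unless $g(x)=\alpha^Tx\,\beta^Tx+\gamma^Tx+c$. Given $\beta$, it determines the coefficient functions once a redundant one is removed.

FYC also suggest including squares, products and other functions of the covariates among the components of $X$. The law of $X$ is then singular. We shall see that existence can fail for such designs, even for $X=(S_1,S_2,S_1S_2)^T$ with $(S_1,S_2)$ uniform on a square. Their identifiability argument does not apply either, since it needs an identity on an open subset of $\mathbb R^d$.

We determine how singular the design may be. Our results go beyond the theorem of FYC in three respects.

(a) For every $X$ with a density and every $k$, we prove existence and describe exactly the functions with two different index spaces. No smoothness, no moments of $X$ and no condition on the support are needed.

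(b) These conclusions extend to singular designs whose Fourier dimension exceeds explicit thresholds. Every threshold is sharp for all $d$ and $k$.

(c) For analytically related regressors, we give a necessary and sufficient condition for existence to hold under all densities of the underlying covariates.

Related work is reviewed in §2. The main theorem and its sharpness are stated in §3, and functionally related regressors are treated in §4. Examples follow in §5. The theorems are proved in the Appendix.

## 2 Overview of related work

### 2.1 Index models

Varying-coefficient models with a known index were developed by Hastie and Tibshirani (1993) and Chen and Tsay (1993), among others. Estimation of an unknown index was studied by Xia and Li (1999), by FYC, and by Lu, Tjøstheim and Yao (2007), who proved root-$n$ consistency.

The closest result to ours is Theorem 1 of FYC. We refer throughout to the discussion paper, and have not compared it with the later accounts in Fan, Yao and Cai (2003) and Fan and Yao (2003). Our counterexample does not affect an existence statement that assumes a density. Any such statement is contained in Theorem 1(i) below.

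For single-index and partially linear single-index models, Lin and Kulasekera (2007) proved identifiability assuming continuity in place of differentiability. The role of connectedness of the support is familiar from dimension reduction (Yin, Li and Cook, 2008). The discrete label in our theorem records its failure, and is a form of the common information of Gács and Körner (1973).

### 2.2 Best approximation

Pinkus (2015) surveys approximation by ridge functions. Ismailov (2007) studies the existence of best uniform approximations with two fixed directions. In our problem the difficulty comes from letting the directions move. The counterexamples of §4 and Example 1 use difference quotients with diverging coefficients. The same mechanism prevents the existence of best low-rank tensor approximations (de Silva and Lim, 2008).

### 2.3 Fourier dimension

We measure the regularity of a design by the modified Fourier dimension of Ekström, Persson and Schmeling (2015), except that we do not truncate it at $d$. Fraser, Orponen and Sahlsten (2014), using a slicing estimate of Orponen (2014), showed that graphs in the plane have Fourier dimension at most one. Lemma A.1(ii) adapts their idea that Fourier decay controls slices in every direction. The construction in Lemma A.5 follows the product method of Kaufman (1981), with quadratic phases.

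## 3 Adaptive varying-coefficient linear models

### 3.1 Approximation and identifiability

Let $\mathcal F(A)$ be the space of square integrable random variables of the form (1.1), and let $\mathcal F_k=\bigcup_A\mathcal F(A)$. Variables that are almost surely equal are identified. A *best approximation* to $Y$ is a minimiser of $E(Y-g)^2$ over $g\in\mathcal F_k$.

For a vector $w$ write $\tilde w=(1,w^T)^T$. Complete $Z=A^TX$ to a system $(Z,W)$ of linear coordinates for $X$. Every member of $\mathcal F(A)$ then has the reduced form

$$g=c(Z)^T\tilde W,\qquad c:\mathbb R^k\to\mathbb R^{d-k+1}. \tag{3.1}$$

Define $s(X)$ as the supremum of those $s\ge0$ for which the law of $X$ is absolutely continuous with respect to a finite measure $\nu$ satisfying

$$|\hat\nu(t)|=\Big|\int e^{it^Tx}\,\nu(dx)\Big|\le C(1+\|t\|)^{-s/2}. \tag{3.2}$$

If $X$ has a density, we may take $\nu$ normal, so $s(X)=\infty$. Conversely, $s(X)>d$ implies that $X$ has a density, by Plancherel's theorem. Conditioning on an event of positive probability cannot decrease $s(X)$. Put

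$$s_1=\min(2k,d-1),\qquad s_2=\min(2k,d),\qquad s_3=\max\{s_2,\min(4k,d-1)\}.$$

For two index matrices $A$ and $B$, the vector $T$ of *shared indices* consists of the variables $a^TX$, with $a$ running through a basis of the intersection of their column spaces. It is absent if that intersection is zero.

**Theorem 1.** *Let $1\le k<d$.*

*(i) Suppose that $s(X)>s_1$. Then $\mathcal F_k$ is weakly sequentially closed in $L^2$, and every $Y$ with $EY^2<\infty$ has a best approximation. For each $A$, the vector $c(Z)$ in (3.1) is almost surely determined by $g$.*

*(ii) Suppose that $s(X)>s_2$, and let $A$ and $B$ have different column spaces. There is an integer-valued variable $N$, almost surely a function of $A^TX$ and also of $B^TX$, with the following property. If $L=(d-k+1)^2+1$ and $g^{(1)},\dots,g^{(L)}\in\mathcal F(A)\cap\mathcal F(B)$, then*

$$\sum_{l=1}^L\theta_l(T,N)\,g^{(l)}=0\quad\text{almost surely} \tag{3.3}$$

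*for some Borel functions with $\sum_l\theta_l^2=1$.*

*(iii) Suppose that $s(X)>s_3$. With $A$, $B$ and $N$ as in (ii), $\mathcal F(A)\cap\mathcal F(B)$ consists exactly of the square integrable variables*

$$g=(A^TX)^TM\,(B^TX)+\gamma^TX+c_0, \tag{3.4}$$

*where the $k\times k$ matrix $M$, the vector $\gamma$ and the scalar $c_0$ are Borel functions of $(T,N)$.*

**Remark 1.** When $k=1$ there is no shared index. Part (ii) then says that, on each event $\{N=j\}$, the functions admitting two given directions form a space of dimension at most $d^2$. For $k=1$ and $d\ge5$, the three thresholds are $2$, $2$ and $4$, however large $d$ is.

The following special case already contains the identifiability statement of FYC, with differentiability removed.

**Corollary 1.** *Let $X$ have a density that is positive almost everywhere on a connected open set and zero outside it. If $g\in\mathcal F(\alpha)\cap\mathcal F(\beta)$ for non-parallel vectors $\alpha$ and $\beta$, then*

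$$g=c_1\,\alpha^TX\,\beta^TX+\gamma^TX+c_0$$

*with constant $c_0$, $c_1$ and $\gamma$. If $\beta_d\ne0$ and we set $g_d=0$ in (1.1) with $A=\beta$, the remaining $g_j(\beta^TX)$ are almost surely unique.*

**Remark 2.** The label $N$ cannot be omitted for general supports. If $X$ is uniform on $[0,1]^2\cup[2,3]^2$, the indicator of either square is a function of $X_1$ and also of $X_2$.

### 3.2 Sharpness of the conditions

**Theorem 2.** *Let $1\le k<d$.*

*(i) There are $X$ with $s(X)=s_1$ and a square integrable $Y$ having no best approximation.*

*(ii) There are $X$, $A$ and $B$ with $s(X)=s_2$ for which the conclusion of Theorem 1(ii) fails for every integer-valued $N$.*

*(iii) There are $X$, $A$ and $B$ with $s(X)=s_3$ for which the conclusion of Theorem 1(iii) fails for every integer-valued $N$.*

**Remark 3.** Thus no threshold can be lowered and no strict inequality can be relaxed. An individual design at or below a threshold may still behave well; see Example 3. Designs with a discrete regressor have $s(X)=0$ and are not covered. We make no claim that the best approximation itself is unique.

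## 4 Varying-coefficient linear models with functionally related regressors

Let $X=\Phi(S)$, where $S$ has a density on a connected open set $\Omega\subset\mathbb R^m$ and $\Phi:\Omega\to\mathbb R^d$ is real analytic. Call $\Phi$ *nondegenerate* if its Jacobian has rank $m$ at some point and $1,\Phi_1,\dots,\Phi_d$ are linearly independent.

Call $\Phi$ *$k$-ruled* if there are linear coordinates $x=(z,w)\in\mathbb R^k\times\mathbb R^{d-k}$ and a nonempty open $D\subset\Omega$ such that $z\circ\Phi$ has rank $k$ on $D$ and

$$c_0(z)+c_1(z)^Tw=0\quad\text{on }\Phi(D), \tag{4.1}$$

where $c_0$ and $c_1$ are analytic and $c_1$ is nowhere zero. In other words, a piece of the design is cut by parallel flats of dimension $d-k$ in sections that do not span those flats.

**Theorem 3.** *Let $\Phi$ be analytic and nondegenerate, and let $1\le k<m$. The following are equivalent.*

*(a) For every $S$ with a density on $\Omega$, every square integrable $Y$ has a best approximation in $\mathcal F_k$.*

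*(b) For every such $S$ and every $A$, the vector $c(Z)$ in (3.1) is almost surely determined by $g$.*

*(c) $\Phi$ is not $k$-ruled.*

*If these conditions fail, (a) fails with $S$ compactly supported and $Y$ bounded.*

**Remark 4.** Let $m\ge2$. A nondegenerate $\Phi$ is $1$-ruled if the regressors include $S_1$ and a nonlinear analytic function of $S_1$, or if they include $S_1$, $S_2$ and $S_1S_2$. Hence adding a square or an interaction to the covariates always destroys existence for some covariate density and some response.

## 5 Examples

**Example 1.** Let $(S_1,S_2)$ be uniform on $[0,1]^2$, let $\varepsilon$ be an independent standard normal variable, and put

$$X=(S_1,S_2,S_1S_2)^T,\qquad Y=e^{S_1}S_2^2+\varepsilon .$$

The distribution function of $(X,Y)$ is continuous and all moments are finite. With the index $Z_t=X_1+tX_2$,

$$t^{-1}e^{Z_t}(Z_tX_2-X_3)=e^{Z_t}S_2^2\longrightarrow e^{S_1}S_2^2$$

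uniformly as $t\to0$. The infimum of the mean squared error over $\mathcal F_1$ is therefore $1$. It is attained only if $e^{S_1}S_2^2\in\mathcal F(\beta)$ for some $\beta$.

If $\beta_2=\beta_3=0$, this would make $S_2^2$ affine in $S_2$. Otherwise, with $Z=\beta^TX$, the pair $(S_1,Z)$ has a density and

$$S_2=\frac{Z-\beta_1S_1}{\beta_2+\beta_3S_1}.$$

Fixing a suitable nonzero value of $Z$ gives $e^uR_1(u)^2=R_2(u)$ on a set of positive measure, with $R_1\not\equiv0$ and $R_2$ rational. This is impossible.

So Theorem 1(i) of FYC does not hold as stated. Its proof asserts that the minimal error for a fixed direction is continuous in that direction. Here the error jumps at $(1,0,0)^T$.

**Example 2.** For $1\le r<d$, put $j=\min(r,d-1-r)$ and

$$Q_r(x_1,\dots,x_{d-1})=\sum_{i=1}^je^{x_i}x_{r+i}+\sum_{i=j+1}^re^{x_i}. \tag{5.1}$$

Let $X=(S,Q_r(S))$, where $S$ has a compactly supported density on $\mathbb R^{d-1}$. The Hessian of $Q_r$ consists of $j$ nonsingular blocks of order two, $r-j$ nonzero blocks of order one, and zeros. Its rank is $\rho=r+j=\min(2r,d-1)$ everywhere.

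By Littman (1963), a smooth compactly supported density on a smooth hypersurface with at least $\rho$ nonzero principal curvatures at every point has Fourier transform $O(\|t\|^{-\rho/2})$. Hence

$$s(X)\ge\min(2r,d-1). \tag{5.2}$$

The map $S\mapsto X$ is nondegenerate and $r$-ruled, with $z=(x_1,\dots,x_r)$.

**Example 3.** Let $X$ have a density with respect to surface measure on the unit sphere of $\mathbb R^d$, and let $k\le d-2$. Take $\Phi$ to be inverse stereographic projection. Transversal sections by flats of dimension $d-k$ are spheres of dimension $d-k-1\ge1$, and every open piece of such a sphere spans its flat. So $\Phi$ is not $k$-ruled, and best approximations exist by Theorem 3. When $2k\ge d-1$, this does not follow from Theorem 1.

## Appendix: Proofs of Theorems 1–3

We write $|E|$ for Lebesgue measure. We often use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. Existence will be deduced from two properties of the design.

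**(C)** For every bounded Borel $\varphi$, the signed measure $D\mapsto E\{\varphi(X)I(A^TX\in D)\}$ is continuous in total variation as $A$ ranges over the $d\times k$ matrices with orthonormal columns.

**(U)** For every $A$, if $c(Z)^T\tilde W=0$ almost surely, then $c(Z)=0$ almost surely.

### A.1 Proof of Theorem 1(i)

This part is the combination of the next two lemmas. Note that $s_1\ge k$, and that Lemma A.1(ii) with $r=k$ implies (U).

**Lemma A.1.** *Let $(Z,W)\in\mathbb R^r\times\mathbb R^{d-r}$ be linear coordinates for $X$, with $1\le r\le d$.*

*(i) If $s(X)>r$, then $Z$ has a density.*

*(ii) If $r<d$ and $s(X)>\min(2r,d-1)$, then almost surely the conditional law of $W$ given $Z$ gives mass zero to every affine hyperplane.*

*(iii) If $s(X)>k$, then (C) holds.*

**Proof.** Choose $\nu$ as in (3.2), with $s$ above the relevant threshold. A linear change of coordinates preserves (3.2).

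(i) The function $\hat\nu(\cdot,0)$ is in $L^2(\mathbb R^r)$, so the $z$-marginal of $\nu$ has a density.

(ii) Since $s>r$, we can write $\nu(dz,dw)=dz\,\nu_z(dw)$. The conditional law of $W$ is almost surely absolutely continuous with respect to $\nu_Z$, so it suffices to treat $\nu_z$. For each $\xi$, the integrable function $z\mapsto\hat\nu_z(\xi)$ has Fourier transform $\hat\nu(\cdot,\xi)$.

Suppose first that $s>2r$. Fourier inversion gives

$$|\hat\nu_z(\xi)|\le C\int(1+\|\tau\|+\|\xi\|)^{-s/2}d\tau\le C'(1+\|\xi\|)^{r-s/2}.$$

For almost every $z$ this holds for all rational $\xi$, and so for all $\xi$ by continuity. Every one-dimensional projection of $\nu_z$ then has a Fourier transform tending to zero. By Wiener's lemma it has no atom, as required.

Suppose next that $s>d-1$. We may assume $s<d$. Put $n=d-r$ and

$$J_\epsilon(z)=\int|\hat\nu_z(\xi)|^2e^{-\epsilon^2\|\xi\|^2/2}d\xi=(2\pi)^{n/2}\epsilon^{-n}\iint e^{-\|w-w'\|^2/(2\epsilon^2)}\nu_z(dw)\nu_z(dw').$$

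Plancherel's theorem in $z$ yields

$$\int J_\epsilon(z)\,dz\le C\int(1+\|\xi\|)^{r-s}e^{-\epsilon^2\|\xi\|^2/2}d\xi\le C'\epsilon^{s-d}.$$

By Fatou's lemma, $\liminf_{\epsilon\to0}\epsilon J_\epsilon(z)=0$ for almost every $z$.

If $\nu_z$ charges a hyperplane, it charges a bounded part of it. Partition that part into $O(\epsilon^{1-n})$ sets of diameter at most $\epsilon$. The Cauchy–Schwarz inequality shows that the double integral is at least a positive multiple of $\epsilon^{n-1}$. Then $\epsilon J_\epsilon(z)$ is bounded away from zero, so such $z$ form a null set.

(iii) Let $f$ be smooth with compact support. The measure $f\nu$ satisfies (3.2), because its transform is the convolution of $\hat\nu$ with a Schwartz function. Its image under $A^T$ has transform $\tau\mapsto\widehat{f\nu}(A\tau)$. As $s>k$, dominated convergence shows that this transform is continuous in $A$ as an element of $L^2(\mathbb R^k)$.

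The image densities are supported in a fixed ball, so they are continuous in $L^1$ too. Such $f$ are dense in $L^1(\nu)$, and taking images does not increase total variation. Continuity therefore holds for all $f\in L^1(\nu)$, which gives (C). □

**Lemma A.2.** *Under (C) and (U), $\mathcal F_k$ is weakly sequentially closed and every square integrable $Y$ has a best approximation.*

**Proof.** We work in the space of square integrable functions of $X$. Let $h_n\in\mathcal F(A_n)$ converge weakly to $h$. We may take $A_n$ to be the first $k$ columns of an orthogonal matrix, and assume that these orthogonal matrices converge. The corresponding coordinates $(Z_n,W_n)$ then converge pointwise to coordinates $(Z,W)$, with $Z=A^TX$.

Let $P_n$ and $P$ be the conditional expectations given $Z_n$ and $Z$. We first show that $P_n\to P$ strongly, by a norm criterion in the spirit of Kudō (1974). If $|\varphi|\le1$, then

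$$\|P_n\varphi\|_2^2=\sup_{|f|\le1}E\{2\varphi f(Z_n)-f(Z_n)^2\},$$

so (C) implies $\|P_n\varphi\|_2\to\|P\varphi\|_2$. For bounded continuous $f$,

$$\|P_nf(Z)-f(Z)\|_2\le\|f(Z_n)-f(Z)\|_2\to0.$$

By approximation, $P_nP\varphi\to P\varphi$. Hence

$$\|P_n\varphi-P\varphi\|_2^2=\|P_n\varphi\|_2^2-2\langle\varphi,P_nP\varphi\rangle+\|P\varphi\|_2^2\to0 .$$

Put $\omega=(1+\|X\|^2)^{-1}$ and $\Sigma=P(\omega\tilde W\tilde W^T)$. With $\operatorname{adj}$ denoting the adjugate matrix, define

$$\Lambda\varphi=\omega\big\{(\det\Sigma)\varphi-\tilde W^T\operatorname{adj}(\Sigma)\,P(\omega\tilde W\varphi)\big\}.$$

Define $\Lambda_n$ in the same way from $P_n$ and $W_n$. The entries of $\omega\tilde W$ and $\omega\tilde W\tilde W^T$ are bounded by one, and likewise for $W_n$. So these operators are self-adjoint and uniformly bounded on $L^2$. For bounded $\varphi$, the variables $\Lambda_n\varphi$ are uniformly bounded and converge in probability to $\Lambda\varphi$. Thus $\Lambda_n\to\Lambda$ strongly.

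If $h_n=c_n(Z_n)^T\tilde W_n$, then $P_n(\omega\tilde W_nh_n)=\Sigma_nc_n(Z_n)$, as one sees on each event $\{\|c_n(Z_n)\|\le j\}$. Therefore $\Lambda_nh_n=0$. For every $\varphi$,

$$\langle\Lambda h,\varphi\rangle=\lim_n\langle h_n,\Lambda_n\varphi\rangle=0,$$

and so $\Lambda h=0$.

If $\det\Sigma=0$ with positive probability, let $c(Z)$ be a measurable unit null vector of $\Sigma$ on that event, and zero elsewhere. Then $E[\omega\{c(Z)^T\tilde W\}^2]=0$, contrary to (U). Hence $\Sigma$ is almost surely invertible, and

$$h=\tilde W^T\Sigma^{-1}P(\omega\tilde Wh)\in\mathcal F(A).$$

Finally, a minimising sequence for $E(Y-g)^2$ is bounded in $L^2$, and so has a weakly convergent subsequence. Its limit lies in $\mathcal F_k$ and is a minimiser, by weak lower semicontinuity of the norm. □

### A.2 Proof of Theorem 1(ii) and (iii)

Choose linear coordinates $(T,U,V,R)$ for $X$ such that $(T,U)$ is an invertible linear transform of $A^TX$, and $(T,V)$ is one of $B^TX$. The vectors $U$ and $V$ have the same dimension $q\ge1$, while $T$ and $R$ may be absent.

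The dimension of $(T,U,V)$ is at most $s_2$. By Lemma A.1(i), this vector has a density $p$. Let $\mathcal C$ be the $\sigma$-field of events that agree almost surely both with an event in $\sigma(T,U)$ and with an event in $\sigma(T,V)$.

Enumerate the rational cubes of $\mathbb R^q$ as $J_1,J_2,\dots$. By the Lebesgue density theorem, a set of positive measure occupies a proportion arbitrarily close to one of some $J_j$.

**Lemma A.3.** *There is an integer-valued $N$ such that $\mathcal C=\sigma(T,N)$ up to null sets.*

**Proof.** Let $N_0$ be the first $j$ for which

$$|\{v\in J_j:p(T,U,v)>0\}|>|J_j|/2.$$

It is almost surely finite. Put $N=\min\{j:\Pr(N_0=j\mid\mathcal C)>0\}$. Both $T$ and $N$ are $\mathcal C$-measurable.

Conversely, let $\xi=f(T,U)=h(T,V)$ almost surely. Let $m_j(t)$ be the smallest median of $h(t,\cdot)$ under the uniform law on $J_j$; this is a Borel function of $t$. Since $f(t,u)=h(t,v)$ almost everywhere on $\{p>0\}$, we have $\xi=m_j(T)$ almost surely on $\{N_0=j\}$.

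The event $\{\xi\ne m_j(T)\}$ belongs to $\mathcal C$, so $\Pr(N_0=j\mid\mathcal C)=0$ on it. Hence $\xi=m_N(T)$ almost surely. □

**Proof of Theorem 1(ii).** Put $n=d-k+1$, $\mathbf g=(g^{(1)},\dots,g^{(L)})^T$, $W=(V,R)$ and $W'=(U,R)$. There are $L\times n$ matrix functions $F$ and $H$ with

$$\mathbf g=F(T,U)\tilde W=H(T,V)\tilde W'. \tag{A.1}$$

Let $\Gamma=E(\mathbf g\mathbf g^T\mid\mathcal C)$. It is enough to show that $\det\Gamma=0$ almost surely, because a $\mathcal C$-measurable unit null vector then gives (3.3).

Suppose that $D=\{\det\Gamma>0\}$ has positive probability. Lemma A.1 also applies to the law of $X$ given $D$. Let $\Pr_t$ denote that law conditioned further on $T=t$. For almost every $t$, the following hold under $\Pr_t$: identity (A.1) is valid, $(U,V)$ has a density, and the conditional law of $W'$ given $V$ charges no hyperplane. Fix such a $t$.

Draw $V_0$ from the law of $V$ under $\Pr_t$. Then draw $n$ conditionally independent copies of $X$ given $V=V_0$, with coordinates $U_i$, $W_i$ and $W_i'$. Almost surely, $\tilde W_1',\dots,\tilde W_n'$ form a basis of $\mathbb R^n$, and

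$$F(t,U_i)\tilde W_i=H(t,V_0)\tilde W_i',\qquad i=1,\dots,n.$$

The vector $(V_0,U_1,\dots,U_n)$ has density $p_t(v)\prod_ip_t(u_i\mid v)$. So the conditional law of $V_0$ given $U_1,\dots,U_n$ is absolutely continuous with respect to the law of $V$.

Fix values $u_1,\dots,u_n$ given which all these statements hold almost surely. As $L>n^2$, there is a unit vector $\theta$ with $\theta^TF(t,u_i)=0$ for all $i$. Then $\theta^TH(t,V_0)=0$ with conditional probability one. By absolute continuity,

$${\Pr}_t(\theta^T\mathbf g=0)>0. \tag{A.2}$$

The pairs $(t,\theta)$ satisfying (A.2) form a Borel set. A Borel set admits a universally measurable selection from its nonempty sections (Kechris, 1995, Theorem 18.1). After a change on a null set, we obtain a Borel unit vector $\theta(t)$ satisfying (A.2) for almost every $t$.

Thus $g^*=\theta(T)^T\mathbf g$ belongs to $\mathcal F(A)\cap\mathcal F(B)$ and vanishes on a subset of $D$ of positive probability. By Lemma A.1(ii), up to null sets,

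$$\{g^*=0\}=\{\theta(T)^TF(T,U)=0\}=\{\theta(T)^TH(T,V)=0\}.$$

This event therefore lies in $\mathcal C$. On it, $\theta(T)^T\Gamma\theta(T)=E(g^{*2}\mid\mathcal C)=0$, which contradicts the definition of $D$. □

The next lemma is a measurable counterpart of the classical fact that a doubly ruled surface is a quadric.

**Lemma A.4.** *Let $f$ and $h$ be Borel functions with values in $\mathbb R^{q+1}$, such that $f(T,U)^T\tilde V=\tilde U^Th(T,V)$ almost surely. Then both sides equal $\tilde U^TM\tilde V$ for a $\mathcal C$-measurable matrix $M$.*

**Proof.** Fix $t$ such that, given $T=t$, the identity holds almost surely and $(U,V)$ has a density. Suppress $t$ from the notation, and put

$$E_u=\{v:f(u)^T\tilde v=\tilde u^Th(v)\},\qquad I_j=\{u:|J_j\setminus E_u|<|J_j|/(q+2)\}.$$

Almost surely $|E_U|>0$, so $U$ belongs to some $I_j$ with $|I_j|>0$.

In such an $I_j$ choose affinely independent points $u_0,\dots,u_q$. Define the matrix $M_j$ by $\tilde u_i^TM_j=f(u_i)^T$ for all $i$. Then $h(v)=M_j\tilde v$ on $\bigcap_iE_{u_i}$. For any $u\in I_j$, the set $E_u\cap\bigcap_iE_{u_i}$ has positive measure, and $\{f(u)^T-\tilde u^TM_j\}\tilde v=0$ on it. Hence

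$$f(u)^T=\tilde u^TM_j\quad\text{for all }u\in I_j. \tag{A.3}$$

To obtain measurability in $t$, consider the triples $(t,u,M)$ for which $u$ is a Lebesgue density point of $\{u':f(t,u')^T=\tilde u'^TM\}$. They form a Borel set. For each $(t,u)$ there is at most one such $M$, because the sets belonging to different matrices meet in a null set. By the Lusin–Souslin theorem, injective Borel images of Borel sets are Borel (Kechris, 1995, §15). So these triples form the graph of a Borel function $M'(t,u)$ on a Borel domain.

By (A.3), $M'(T,U)$ is almost surely defined and $f(T,U)^T=\tilde U^TM'(T,U)$. Given $T$, this matrix takes countably many values. Symmetrically, $h(T,V)=M''(T,V)\tilde V$, where $M''$ takes countably many values given $T$.

Now $\tilde U^T(M'-M'')\tilde V=0$ almost surely. Given $T$, the pair $(U,V)$ almost surely avoids the zero sets of any countable family of nonzero polynomials. Hence $M'(T,U)=M''(T,V)$ almost surely, and this matrix is $\mathcal C$-measurable. □

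**Proof of Theorem 1(iii).** Write $g\in\mathcal F(A)\cap\mathcal F(B)$ as

$$g=f(T,U)^T\tilde V+e(T,U)^TR=\tilde U^Th(T,V)+e'(T,V)^TR.$$

If $R$ is present, Lemma A.1(ii) applies to $Z=(T,U,V)$, since its dimension is at most $2k$ and $s(X)>\min(4k,d-1)$. It gives $e=e'$ almost surely, so $e$ is $\mathcal C$-measurable.

In either case Lemma A.4 gives $g=\tilde U^TM\tilde V+e^TR$. By Lemma A.3 this has the form (3.4). Conversely, the coefficients in (3.4) are functions of $A^TX$ and also of $B^TX$. So a square integrable variable of that form belongs to both spaces. □

**Proof of Corollary 1.** Suppose that $f(\alpha^TX)=h(\beta^TX)$ almost surely. Use linear coordinates that include $\alpha^Tx$ and $\beta^Tx$. By Fubini's theorem, the common function is almost everywhere constant on each box contained in the given open set. By connectedness all these constants agree. So $\mathcal C$ is trivial and Theorem 1(iii) gives the first assertion. The second is Theorem 1(i) with $W=(X_1,\dots,X_{d-1})^T$. □

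### A.3 Proof of Theorem 3

If $\Phi$ is $k$-ruled, any $S$ supported in $D$ violates (b). We show that (c) implies (C) and (U), and hence (a) and (b) by Lemma A.2. We then show that (a) fails when (c) does.

*Step 1: under (c), every $A^T\Phi$ has rank $k$ almost everywhere.* Suppose that its maximal rank is $r<k$. Let $z_1,\dots,z_k$ be the linear forms given by $A$. After reordering, there is an open set on which $\Phi$ has rank $m$, the differentials of $z_1\circ\Phi,\dots,z_r\circ\Phi$ are independent, and $z_k\circ\Phi$ is an analytic function of these $r$ variables.

Adjoin $k-r$ linear forms to $z_1,\dots,z_r$, so as to obtain an index $z'$ for which $z'\circ\Phi$ has rank $k$ on a smaller open set. The form $z_k$ is not a linear combination of the components of $z'$. Otherwise, comparing differentials would show that it is a combination of $z_1,\dots,z_r$. We may therefore use $z_k$ as one of the coordinates $w$, and (4.1) holds for the index $z'$. This contradicts (c). So the maximal rank is $k$, and by analyticity it is attained almost everywhere.

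*Step 2: (c) implies (C).* We use the standard change of variables argument for image measures; compare Alexandrova, Bogachev and Pilipenko (1999). Fix $A_0$ and a point at which $A_0^T\Phi$ has rank $k$. There are $m-k$ coordinates $y$ such that $\Psi_A=(A^T\Phi,y)$ is a diffeomorphism on a fixed ball about that point, for all $A$ near $A_0$.

Let $f$ be continuous with compact support in this ball. The image of $f(u)\,du$ under $\Psi_A$ has density $(f/|\det D\Psi_A|)\circ\Psi_A^{-1}$, which is continuous in $L^1$ at $A_0$. The same is then true of its marginal, the image under $A^T\Phi$. By Step 1, finite sums of such $f$ are dense in $L^1(\Omega)$, and (C) follows.

*Step 3: (c) implies (U).* Suppose that (U) fails for some $A$. By Step 1, almost all of $\Omega$ is covered by countably many analytic charts $(z,y)\in I\times J$, where $I$ and $J$ are boxes and $\Phi=(z,w(z,y))$.

By Fubini's theorem and analyticity, in one of these charts the components of $\tilde w(z,\cdot)$ are linearly dependent on $J$ for a set of $z$ of positive measure. The analytic function

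$$\det\{\tilde w(z,y_0),\dots,\tilde w(z,y_{d-k})\}$$

therefore vanishes identically.

Choose $z_0$ at which the span of $\{\tilde w(z,y):y\in J\}$ has its largest dimension $l$; then $l\le d-k$. Near $z_0$ this span has an analytic basis $\tilde w(z,y_1),\dots,\tilde w(z,y_l)$. Projecting a suitable fixed vector onto its orthogonal complement gives a nonzero analytic $(c_0(z),c_1(z))$ satisfying (4.1) near $z_0$. Here $c_1(z)\ne0$, since otherwise $c_0(z)=0$ as well. This contradicts (c).

*Step 4: if $\Phi$ is $k$-ruled, moving the index produces a new function.* Shrink $D$ to a chart $u=(z,y)\in I\times J$ on which $\Phi$ has rank $m$. Let $\mathcal L_z$ be the space of functions $y\mapsto\lambda\{\Phi(z,y)\}$ with $\lambda$ affine. It contains nonconstant functions because $m>k$. Shrinking $I$, we may assume that its dimension does not depend on $z$.

For $z'\in I$ and $x=(z,w)$, put $F(z',x)=c_0(z')+c_1(z')^Tw$. Expand $F\{z+\eta,\Phi(z,y)\}$ in powers of $\eta$. The constant term vanishes by (4.1). Not every term vanishes identically, since by nondegeneracy a nonzero affine function cannot vanish on $\Phi(D)$. Let $q\ge1$ be the lowest order of a term that is not identically zero.

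If $q=1$ and the linear term is $a(z)^T\eta$, with $a$ free of $y$, replace $F(z',x)$ by $F(z',x)-a(z')^T(z'-z)$. The new function is still affine in $x$, with the same nonzero coefficient of $w$. Its lowest order is finite and at least two, and we call it $q$.

In all cases there are $e\in\mathbb R^k$, $z_0\in I$ and an analytic $\rho$ such that, locally uniformly,

$$F\{z+\tau e,\Phi(z,y)\}=\tau^q\rho(z,y)+O(|\tau|^{q+1}). \tag{A.4}$$

Here $\rho_0=\rho(z_0,\cdot)$ is not identically zero, and is nonconstant if $q=1$.

We claim that for some affine $\lambda$ the function $\psi=\rho\,(\lambda\circ\Phi)^q$ satisfies $\psi(z_0,\cdot)\notin\mathcal L_{z_0}$. Otherwise, polarisation gives

$$\rho_0f_1\cdots f_q\in\mathcal L_{z_0}\quad\text{for all }f_1,\dots,f_q\in\mathcal L_{z_0}.$$

Since $1\in\mathcal L_{z_0}$, all powers of $\rho_0$ lie in this finite-dimensional space. So $\rho_0$ satisfies a polynomial equation and is a nonzero constant. It follows that $q\ge2$ and that $\mathcal L_{z_0}$ is closed under multiplication. The same argument then makes all its elements constant, a contradiction.

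Linear independence persists under small changes of $z$, and $\dim\mathcal L_z$ is constant. Hence there is an open box $I_0$, relatively compact in $I$, such that

$$\psi(z,\cdot)\notin\mathcal L_z\quad\text{for all }z\in I_0. \tag{A.5}$$

Let $J_0$ be an open box relatively compact in $J$. Let $S$ be uniform on $I_0\times J_0$ in the chart coordinates, and let $Z$ be its $z$-coordinate. For small $t$, $Z_t=Z+t\lambda(X)e$ is an affine function of $X$ of rank $k$ with values in $I$. For bounded continuous $f$, (A.4) gives

$$\mathcal F_k\ni t^{-q}f(Z_t)F(Z_t,X)\longrightarrow f(Z)\psi(S)\quad\text{in }L^2 .$$

Take $K=K_1\times\dots\times K_k\subset I_0$, where each $K_i$ is compact, nowhere dense and of positive measure. Approximating its indicator by continuous functions, we see that

$$Y=I(Z\in K)\,\psi(S)$$

lies in the closure of $\mathcal F_k$. It is bounded, and by (A.5) it is not almost surely zero.

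*Step 5: $Y\notin\mathcal F_k$.* Suppose that $Y\in\mathcal F(B)$, and let $r\le k$ be the maximal rank of $B^T\Phi$. By the constant rank theorem, almost all of $I_0\times J_0$ is covered by countably many analytic box charts in which the level sets of $B^T\Phi$ are coordinate slices. Call these slices leaves. On almost every leaf, $Y$ agrees almost everywhere with an affine function of $\Phi$, which is analytic on the leaf.

Suppose that $(B^T\Phi,z_i)$ has rank $r+1$ at some point, for some $i$. It then has this rank almost everywhere, so $z_i$ is nonconstant on almost every leaf. Such a leaf has a nonempty open subset on which $z_i\notin K_i$, and there $Y=0$. By analyticity $Y=0$ almost everywhere on the leaf. Thus $Y=0$ almost surely, a contradiction.

Otherwise every $z_i$ is constant on leaves. Then $r=k$, and the leaves are open subsets of the sets $\{z\}\times J_0$. Since $|K|>0$, for some $z\in K$ the function $\psi(z,\cdot)$ agrees with an element of $\mathcal L_z$ on an open set, and hence on $J$. This contradicts (A.5).

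The infimum of $E(Y-g)^2$ is therefore zero and is not attained. □

### A.4 Proof of Theorem 2

By Theorem 1, it suffices in each part to find a counterexample with $s(X)\ge s_i$. Some of them come from Example 2, and the others from the following construction. Put $\delta_n=2^{-n-2}$.

**Lemma A.5.** *Let $P_1,P_2,\dots$ be orthogonal projections of rank $r\ge1$ in $\mathbb R^d$. There are strictly increasing powers of two $l_n$ and a compactly supported probability measure $\nu$, satisfying (3.2) for every $s<r$, such that*

$$\operatorname{dist}(l_n\|P_nx\|^2,\mathbb Z)\le\delta_n\quad\text{for all }n\text{ and all }x\in\operatorname{supp}\nu. \tag{A.6}$$

*If $v$ is a unit vector with $P_nv\ne0$ for all $n$, we can also arrange that the projection of $\nu$ onto $v^\perp$ has a density.*

**Proof.** For a smooth compactly supported $p$, an orthogonal projection $P$ of rank $r$ and $|\lambda|\ge1$, we have

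$$\Big|\int p(x)e^{i\lambda\|Px\|^2+it^Tx}dx\Big|\le C_p(|\lambda|+\|t\|)^{-r/2}. \tag{A.7}$$

Indeed, the Fourier transform of $e^{i\lambda\|y\|^2}$ on $\mathbb R^r$ has constant modulus $(\pi/|\lambda|)^{r/2}$. This gives the bound $C_p|\lambda|^{-r/2}$ uniformly in $t$. When $\|t\|$ exceeds a large multiple of $|\lambda|$, repeated integration by parts gives $C_p\|t\|^{-r/2}$. If $Pv\ne0$, the first argument in one dimension also gives

$$\sup_{x\perp v}\Big|\int p(x+\tau v)e^{i\lambda\|P(x+\tau v)\|^2}d\tau\Big|\le C_{p,P,v}|\lambda|^{-1/2}. \tag{A.8}$$

Let $\chi_n\ge0$ be smooth, of period one and mean one, and supported within $\delta_n$ of $\mathbb Z$. Starting from a smooth compactly supported probability density $p_0$, put

$$p_n(x)=p_{n-1}(x)\,\chi_n(l_n\|P_nx\|^2).$$

Expand $\chi_n-1$ in its absolutely convergent Fourier series. By (A.7),

$$|\hat p_n(t)-\hat p_{n-1}(t)|\le C_n(l_n+\|t\|)^{-r/2},$$

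where $C_n$ does not depend on $l_n$. Choose $l_n$ so large that, for all $t$, the right side is at most

$$4^{-n}(1+\|t\|)^{-r/2}\log(e+\|t\|).$$

When $v$ is given, (A.8) allows us to require also that the integrals of $p_n$ and $p_{n-1}$ over any line parallel to $v$ differ by at most $4^{-n}$.

The transforms $\hat p_n$ converge uniformly. So $p_n(x)\,dx$ converges weakly to a measure of mass at least $2/3$, whose normalisation satisfies (3.2) for all $s<r$, and (A.6). When $v$ is given, the projected densities are uniformly bounded, so the projected limit has a bounded density. □

By the Borel–Cantelli lemma, the set

$$\mathcal N=\{a\in\mathbb R:\operatorname{dist}(l_na,\tfrac12\mathbb Z)\le\delta_n\text{ for infinitely many }n\}$$

is Lebesgue null.

**Proof of Theorem 2(i).** If $k\le d-2$, use Example 2 with $r=k$. The map is nondegenerate and $k$-ruled, and $m=d-1>k$. Theorem 3 supplies a compactly supported $S$ and a response with no best approximation. By (5.2), $s(X)\ge s_1$.

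Now let $k=d-1$, so that $s_1=d-1$. Choose unit vectors $v_j\to v_0$, none parallel to $v_0$, and let $\Pi_j$ be the projection onto $v_j^\perp$. Apply Lemma A.5 with $v=v_0$ and a sequence $(P_n)$ that runs through $\Pi_1,\Pi_2,\dots$, taking each value infinitely often. Let $K=\operatorname{supp}\nu$.

For $j\ge1$ and $x\in K$ we have $\|\Pi_jx\|^2\in\mathcal N$. So $\Pi_jK$ is null in $v_j^\perp$, and $K$ is null in $\mathbb R^d$. Let the law of $X$ be the equal mixture of $\nu$ and the standard normal law. Then $s(X)\ge d-1$. Put

$$Y=\|\Pi_0X\|^2+I(X\in K).$$

For $j\ge1$, $I(\Pi_jX\in\Pi_jK)=I(X\in K)$ almost surely. Hence

$$\mathcal F_k\ni\|\Pi_jX\|^2+I(\Pi_jX\in\Pi_jK)\longrightarrow Y\quad\text{in }L^2 .$$

Suppose that $Y=g(X)$, with $g$ of the form (1.1) and index space $v^\perp$. Then $g$ is affine on each line parallel to $v$, and $g(x)=\|\Pi_0x\|^2$ for Lebesgue almost every $x$. This forces $v$ to be parallel to $v_0$. It follows that $g(x)=\|\Pi_0x\|^2$ on the whole of almost every line parallel to $v_0$. As the projection of $\nu$ onto $v_0^\perp$ has a density, the equality holds $\nu$-almost everywhere. This contradicts the definition of $Y$. □

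**Proof of Theorem 2(ii).** Let $r=s_2$, which exceeds $k$. Apply Lemma A.5 with every $P_n$ equal to the projection onto the first $r$ coordinates, and let $X$ have law $\nu$. Split those coordinates into $T$, $U$ and $V$, of dimensions $2k-r$, $r-k$ and $r-k$. Take $A^TX=(T,U)$ and $B^TX=(T,V)$, and put

$$a=\|T\|^2+\|U\|^2,\qquad b=-\|V\|^2.$$

Let $e_n(x)$ be the indicator that the fractional part of $l_nx$ is at least $1/2$. These are distinct binary digits of $x$. By (A.6), $e_n(a)=e_n(b)$ whenever $\operatorname{dist}(l_na,\frac12\mathbb Z)>\delta_n$.

By Lemma A.1(i), $(T,U)$ has a density, so $a\notin\mathcal N$ almost surely. Hence for some $n_0$ the event that $e_n(a)=e_n(b)$ for all $n\ge n_0$ has positive probability. Replace the law of $X$ by its conditional law given this event. We still have $s(X)\ge r$, and now

$$\xi=\sum_{n\ge n_0}3^{-n}e_n(a)=\sum_{n\ge n_0}3^{-n}e_n(b).$$

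All powers of $\xi$ therefore belong to $\mathcal F(A)\cap\mathcal F(B)$.

Given $T$, the variable $a$ has a density, and each value of $\xi$ prescribes infinitely many of its binary digits. So the conditional law of $\xi$ has no atoms. On the other hand, a relation $\sum_{l=0}^{J}\theta_l(T,N)\xi^l=0$ with $\theta\ne0$ and $N$ integer-valued would confine $\xi$, given $T$, to a countable set. No such relation exists, for any $J$. □

**Proof of Theorem 2(iii).** If $d\le2k$, then $s_3=s_2$, and we use the preceding design. Let $J$ be the dimension of the space of polynomials of degree at most two on $\mathbb R^d$. If $1,\xi,\dots,\xi^J$ all had the form (3.4), their coefficient vectors would be linearly dependent for each value of $(T,N)$. This would give a relation of the kind just excluded.

If $d>2k$, then $s_3=\min(4k,d-1)$. Use Example 2 with $r=2k$, so that $s(X)\ge s_3$. Write $Q_{2k}=Q'+Q''$, where $Q'$ contains the terms of (5.1) with $i\le k$. Take $A^TX=(X_1,\dots,X_k)^T$ and $B^TX=(X_{k+1},\dots,X_{2k})^T$. There is no shared index, and

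$$g=Q'(S)=X_d-Q''(S)\in\mathcal F(A)\cap\mathcal F(B).$$

If (3.4) held, $g$ would equal a fixed polynomial in $X$ on an event of positive probability. By analyticity,

$$Q'=\sum_{l=0}^J\pi_l\,(Q'+Q'')^l\quad\text{on }\mathbb R^{d-1},$$

for polynomials $\pi_l$ with $\pi_J\not\equiv0$.

Suppose that $J\ge1$. Fix generic values of all variables except $x_{2k}$, and let $x_{2k}\to\infty$. The right side is unbounded, while the left side is constant. Hence $J=0$ and $Q'$ is a polynomial, which is false. □
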